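# On the number of convex objectives needed to replace an ordering cone in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a decision maker whose criteria are Lipschitz continuous and convex with respect to a closed pointed cone with nonempty interior. We ask how many ordinary convex objectives are needed so that their nonnegative combinations, plus affine functions, reproduce every normalized linear scalarization of the criteria within $\varepsilon$ on the unit cube. The number $n\ge2$ of variables is fixed. For every such cone, we bound the worst-case number from above and below by the values of a finite problem on nested cones, with polynomially related parameters. For second-order cones, a number polynomial in $1/\varepsilon$ suffices, whatever the dimension of the cone. For $p$-order cones with $p\ne2,\infty$ and for semidefinite cones, the number is exponential in a power of the dimension, already at an inverse polynomial accuracy.

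**MSC:** 90C29, 49N15, 52A41, 52A27

**Keywords:** multiobjective optimization • composed convex functions • ordering cones • linear scalarization • conjugate functions

## 1. Introduction

Conjugate duality describes the weakly efficient solutions of a convex vector problem through the conjugates of its data. Boţ, Hodrea and Wanka [5] carried this out for objectives $f_i\circ F_i$, $i=1,\dots,k$, where $F_i$ is convex and $f_i$ is convex and increasing with respect to a cone $K_i$. In their interpretation, $k$ decision makers seek a compromise, each with their own criteria and ordering cone. They emphasize that the cones are general, the semidefinite cone being one example, and that the dual objective is explicit in conjugate functions.

These two features are in tension. The criteria $F$ of a decision maker enter the dual through the functions $(\beta^TF)^*$, where $\beta$ runs through the whole dual cone $K^*$. Later work on composed functions [7, 19] is also based on these scalarizations. For the coordinatewise order, each $\beta^TF$ is a nonnegative combination of finitely many fixed convex functions, so finitely many conjugates determine all the others. For a polyhedral cone the same holds with one function per facet. This is the classical reduction to the Pareto order (see [16], and [20] for recent work on polyhedral orders). But the facets may be very numerous, and curved cones have no such description.

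Our aim is to find out how many ordinary convex objectives can replace a given cone when an error $\varepsilon$ is allowed. For normalized Lipschitz criteria on a cube in $\mathbb R^n$, two upper bounds are available. Discretizing $K^*$ gives a number exponential in the dimension of $K$. Bronshtein's entropy theorem [6, 10] gives $\exp(O(\varepsilon^{-n/2}))$ for every cone. One might hope for much less, since auxiliary variables make many cones simple [4]. On the other hand, extremal convex functions are dense already in two variables [12], and positive linear maps between nonsimplicial cones need not split into positive maps of rank one [2]. Approximation with coefficients of arbitrary sign was studied for one variable in [9]. None of these results gives the number for a particular cone.

For fixed $n\ge2$ and closed pointed cones with nonempty interior, we reduce the question, with polynomial losses, to a finite problem about the cone alone (Theorem 3.2). The answer turns out to be governed neither by the number of facets nor by the size of a description with auxiliary variables.

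- A second-order cone of any dimension can be replaced by $(n/\varepsilon)^{O(n)}$ objectives (Theorem 4.1).
- A $p$-order cone in $\mathbb R^{1+d}$ with $p\neq2,\infty$ requires a number exponential in a power of $d$, at an accuracy of order $d^{-11}$. This remains true if matrix-convex objectives are allowed (Theorem 4.2).
- The cone of positive semidefinite matrices of order $r$ requires at least $2^{r-1}$ objectives at an accuracy of order $r^{-12}$ (Theorem 4.3).

The lower bounds rest on a positive linear map of polynomial norm that recovers the weights $\beta$ from the function $\beta^TF$, for suitable criteria $F$. Its construction draws on the description of piecewise affine convex functions by their jumps across walls (see [1]) and on the idea behind positive projections onto faces of polyhedral cones [3]. The finite problem is an approximate version of the restricted nonnegative rank of Gillis and Glineur [8]. For the second-order cone we solve it by Gaussian sampling at several scales and by the $\varepsilon$-net theorem, which Naszódi [14] used for polytope approximation.

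Our results concern the representation of all scalarizations by one list of objectives, which may depend on the criteria. They are not bounds on the cost of computing a single weakly efficient solution. We have not optimized the exponents.

Section 2 collects notation and three known probabilistic results. Section 3 defines the number of objectives, relates it to conjugates and compromise solutions, and proves the general theorem. Section 4 treats the particular cones.

## 2. Preliminary notions and results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, $e_i$ for the unit vectors, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $X=[0,1]^n$. For $\psi\in C(X)$ we put

$$\|\psi\|_X=\max_{x\in X}|\psi(x)|,\qquad \psi_X^*(p)=\max_{x\in X}\{p^Tx-\psi(x)\}.$$

The space $\mathbb S^M$ of real symmetric matrices of order $M$ carries the trace inner product, the operator norm $\|\cdot\|_{\rm op}$ and the order $\preceq$ of the positive semidefinite cone $\mathbb S^M_+$.

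Let $K\subseteq\mathbb R^m$ be a closed pointed convex cone and let $e\in\operatorname{int}K$. The dual cone $K^*=\{\beta:\beta^Ta\ge0\ \forall a\in K\}$ has the compact base

$$B=\{\beta\in K^*:\beta^Te=1\}.$$

By the bipolar theorem,

$$[0,e]:=K\cap(e-K)=\{a:0\le\beta^Ta\le1\ \ \forall\beta\in B\}.$$

Also, a map $F$ is $K$-convex if and only if $\beta^TF$ is convex for all $\beta\in B$.

**Definition 2.1.** By $\mathcal F_n(K,e)$ we denote the set of $K$-convex maps $F:\mathbb R^n\to\mathbb R^m$ such that $\beta^TF$ is $1$-Lipschitz for all $\beta\in B$.

**Theorem 2.1 (cf. [17]).** *If $g$ is a standard Gaussian vector and $S_1,\dots,S_l$ are sets of the form $\{\xi:|\xi^Tz|\le t\}$, then $\mathbb P(g\in\bigcap_iS_i)\ge\prod_i\mathbb P(g\in S_i)$.*

For a Borel set $S=-S$ and a vector $h$, a change of variables gives

$$\mathbb P(g\in S+h)=\exp(-|h|^2/2)\,\mathbb E\big[1_S(g)\cosh(h^Tg)\big]\ge \exp(-|h|^2/2)\,\mathbb P(g\in S).\tag{1}$$

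**Theorem 2.2 (cf. [11]).** *Let $\nu$ be a Borel probability measure on a closed set $P\subseteq\mathbb R^d$, and let $0<\kappa<1$. There is a set of at most $C(d/\kappa)\log(2/\kappa)$ points of $P$ that meets every closed half-space of measure at least $\kappa$.*

**Theorem 2.3 (cf. [18, Theorem 3.6]).** *For independent bounded random matrices $W_i\in\mathbb S^M$, $s\in\mathbb R$ and $\lambda>0$,*

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iW_i\Big)\ge s\Big)\le \exp(-\lambda s)\operatorname{tr}\exp\Big(\sum_i\log\mathbb E\exp(\lambda W_i)\Big).$$

## 3. The reduction to the coordinatewise order

We first introduce the quantity to be studied. We then construct criteria from which the weights can be recovered, and finally prove the two-sided estimate.

### 3.1. The general framework

The problem treated in [5] is

$$(P)\qquad\operatorname*{v-min}_{x\in\mathcal A}\big(f_1\circ F_1(x),\dots,f_k\circ F_k(x)\big)^T,$$

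and we take the convex feasible set $\mathcal A$ to lie in $X$. Under the constraint qualification of [5, Theorem 3.5], each weakly efficient solution minimizes some function $\sum_i\lambda_i\beta_i^TF_i$ over $\mathcal A$, with $\lambda\in\mathbb R^k_+\setminus\{0\}$ and $\beta_i\in K_i^*$. We fix one decision maker and drop the index $i$.

For convex $\varphi_1,\dots,\varphi_M\in C(X)$, $M\ge1$, let

$$\mathcal S(\varphi)=\Big\{\sum_{i=1}^M\theta_i\varphi_i+\ell:\ \theta\in\mathbb R^M_+,\ \ell\text{ affine}\Big\}.$$

**Definition 3.1.** The family $\varphi$ is an *$\varepsilon$-reduction* of $F$ if for every $\beta\in B$ there is $\psi\in\mathcal S(\varphi)$ with $\|\beta^TF-\psi\|_X\le\varepsilon$. By $M_n(\varepsilon)=M_n(K,e;\varepsilon)$ we denote the least $M$ such that every $F\in\mathcal F_n(K,e)$ has an $\varepsilon$-reduction with $M$ members.

This definition can be read in the dual. For convex $f,\psi\in C(X)$, the definition of the conjugate and biconjugation give

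$$\|f-\psi\|_X=\sup_p|f_X^*(p)-\psi_X^*(p)|.$$

Moreover, for $\theta\ne0$, by [15, Theorem 16.4],

$$\Big(\sum_i\theta_i\varphi_i\Big)_X^*(p)=\min\Big\{\sum_i\theta_i(\varphi_i)_X^*(p_i):\sum_i\theta_ip_i=p\Big\}.$$

Thus a reduction expresses all the conjugates $(\beta^TF)_X^*$, within $\varepsilon$, through $M$ fixed ones and the support function of $X$.

One could instead ask only that compromise solutions be reproduced. Define $\widetilde M_n(\varepsilon)$ as in Definition 3.1, but with the following requirement on $\psi$: for every convex $h\in C(X)$, each minimizer of $\psi+h$ on $X$ is an $\varepsilon$-minimizer of $\beta^TF+h$ on $X$. Here $h$ stands for the weighted objectives of the other decision makers. The two requirements lead to the same question, up to a polynomial change of the accuracy.

**Proposition 3.1.** *For $0<\varepsilon\le1/16$, we have $\widetilde M_n(2\varepsilon)\le M_n(\varepsilon)$ and $M_n(6\sqrt{n\varepsilon})\le\widetilde M_n(\varepsilon)$.*

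*Proof.* The first inequality follows directly from the definitions.

For the second, let $\psi$ satisfy the requirement above for $f=\beta^TF$. Take $x,y\in X'=[1/4,3/4]^n$. Put $q=\lceil\varepsilon^{-1/2}\rceil\ge4$ and $x_j=x+j(y-x)/q\in X$ for $0\le j\le q+1$. For $1\le j\le q$, choose $p_j\in\partial\psi(x_j)$. Taking $h(z)=-p_j^Tz$ gives

$$f(x_{j+1})-f(x_j)\ge p_j^T(y-x)/q-\varepsilon\ge\psi(x_j)-\psi(x_{j-1})-\varepsilon.$$

We sum over $j$ and use that $f$ is $1$-Lipschitz:

$$(\psi-f)(y)-(\psi-f)(x)\le\sqrt n/q+q\varepsilon\le3\sqrt{n\varepsilon}.$$

So, after adding a constant to $\psi$, the error on $X'$ is at most $3\sqrt{n\varepsilon}$. Now apply this to the map $x\mapsto\frac12F(2x-\frac12\mathbf 1)$, where $\mathbf 1=(1,\dots,1)^T$. It belongs to $\mathcal F_n(K,e)$, and the substitution $z=2x-\frac12\mathbf 1$ maps $X'$ onto $X$. □

**Remark 3.1.** For $n=1$ the cone plays no role. Piecewise linear interpolation shows that the functions $(x-j/q)_+$, $0\le j<q=\lceil1/\varepsilon\rceil$, form an $\varepsilon$-reduction of every $F\in\mathcal F_1(K,e)$. From now on, $n\ge2$.

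### 3.2. Recovering the weights from a scalarization

The next theorem assigns a weight vector to every convex function, in a linear and stable way, while respecting any prescribed finite set of the inequalities that define $K^*$.

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. For all $a_1,\dots,a_N\in[0,e]$ there exist a piecewise affine $F\in\mathcal F_n(K,e)$, depending on two variables only, and a linear map $\Gamma:C(X)\to\mathbb R^m$ such that*

*(i) $\Gamma$ vanishes on affine functions;*

*(ii) $a_j^T\Gamma\psi\ge0$ for all $j$ and all convex $\psi\in C(X)$;*

*(iii) $|a_j^T(\beta-\Gamma\psi)|\le C_0N^{10}\|\beta^TF-\psi\|_X$ for all $j$, $\beta\in\mathbb R^m$ and $\psi\in C(X)$.*

*Proof.* We replace any zero vector $a_j$ by $e$ and scale the others up, so that $\max_{\beta\in B}\beta^Ta_j=1$ for each $j$. This only strengthens the assertion. Let $\beta_j$ attain this maximum. Put

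$$L\beta=(\beta^Ta_j)_{j=1}^N,\qquad E=L(\mathbb R^m),\qquad u=L\Big(\sum_j\beta_j\Big).$$

Then $u\in E$ and $1\le u_j\le N$ for all $j$.

*Step 1: equations for $E$.* Take a matrix whose columns form a basis of $E$, and choose a square submatrix of full order with the largest absolute determinant. By Cramer's rule, each row is a combination of the chosen rows with coefficients in $[-1,1]$. Keeping the chosen coordinates and computing the others from them defines a projection $\Pi$ of $\mathbb R^N$ onto $E$. Both $\Pi$ and $I-\Pi$ have entries in $[-1,1]$.

Write $I-\Pi=A'-A''$, where $A'$ and $A''$ have entries in $[0,1]$, and define the $2N\times N$ matrices

$$A^-=\begin{pmatrix}I\\A'\end{pmatrix},\qquad A^+=\begin{pmatrix}I\\A''\end{pmatrix}.$$

Then $A^-w=A^+w$ for $w\in E$. For arbitrary $w^-,w^+\in\mathbb R^N$ we have $(I-\Pi)w^-=(A'w^--A''w^+)+A''(w^+-w^-)$. Therefore

$$\|w^--\Pi w^-\|_\infty\le(N+1)\|A^-w^--A^+w^+\|_\infty.\tag{2}$$

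*Step 2: a convex function for each nonnegative $w\in E$.* Put $H=2N+1$ and $D=H^2$. Define

$$g_j^\pm(y)=\sum_{i=1}^{2N}A^\pm_{ij}(y-i)_+\quad(1\le j\le N),\qquad g_0^\pm=g_{N+1}^\pm=0,\qquad \xi_j^\pm=jD+g_j^\pm .$$

On $[0,H]$ we have $0\le g_j^\pm\le D/2$, and hence

$$D/2\le\xi_{j+1}^\pm-\xi_j^\pm\le3D/2\qquad(0\le j\le N).\tag{3}$$

For $w\in E$ the functions $\sum_jw_jg_j^+$ and $\sum_jw_jg_j^-$ coincide. Call this function $k_w$ and put

$$\Psi_w(x,y)=k_w(y)+\sum_{j=1}^Nw_j\big(x-\xi_j^+(y)\big)_++\sum_{j=1}^Nw_j\big(-x-\xi_j^-(y)\big)_+ .$$

On the half-plane $\pm x>-D$,

$$\Psi_w(x,y)=\sum_{j=1}^Nw_j\max\{g_j^\pm(y),\ \pm x-jD\}.\tag{4}$$

These two open half-planes cover $\mathbb R^2$. So for $w\ge0$ the function $\Psi_w$ is locally convex, and hence convex. Its Lipschitz constants in $x$ and $y$ are at most $N\|w\|_\infty$ and $2N^2\|w\|_\infty$.

*Step 3: a defect functional.* Divide the rectangle $Z=[-(N+1)D,(N+1)D]\times[0,H]$ into the trapezoids

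$$\{\xi_j^\pm(y)\le\pm x\le\xi_{j+1}^\pm(y),\ i\le y\le i+1\},\qquad0\le j<N,\quad0\le i<H,$$

and the two outer cells

$$\{\xi_N^\pm(y)\le\pm x\le(N+1)D,\ 0\le y\le H\}.$$

All cells are convex polygons, the outer ones because $\xi_N^\pm$ is convex. By (4), every $\Psi_w$ with $w\in E$ is affine on every cell. Counted cell by cell, there are at most $8NH+2(H+3)\le4H^2$ vertices.

Let $b_T$ be the mean of the vertices of a cell $T$. For $\psi\in C(Z)$ put

$$\mathcal E(\psi)=\sum_T\ \sum_{v\text{ vertex of }T}\big(\psi(v)-\psi(b_T)\big).$$

This linear functional vanishes on affine functions and on all $\Psi_w$, and $|\mathcal E(\psi)|\le8H^2\max_Z|\psi|$.

If $\psi$ is convex, choose an affine minorant $\ell_T$ that is exact at $b_T$. The contribution of $T$ to $\mathcal E(\psi)$ equals $\sum_v(\psi-\ell_T)(v)$, a sum of nonnegative terms. Since $\psi-\ell_T$ attains its maximum over $T$ at a vertex,

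$$0\le\psi-\ell_T\le\mathcal E(\psi)\quad\text{on }T.\tag{5}$$

*Step 4: measuring the weights.* For $\psi\in C(Z)$, $0\le j\le N$ and $0\le i\le H$, let

$$s_j^\pm(i)=\frac{\psi(\pm\xi_{j+1}^\pm(i),i)-\psi(\pm\xi_j^\pm(i),i)}{\xi_{j+1}^\pm(i)-\xi_j^\pm(i)},$$

and put $w_j^\pm(\psi)=s_j^\pm(0)-s_{j-1}^\pm(0)$ for $1\le j\le N$. The maps $w^\pm$ are linear, vanish on affine functions and are nonnegative on convex functions. They satisfy $w^\pm(\Psi_w)=w$ and $\|w^\pm(\psi)\|_\infty\le(4/D)\max_Z|\psi|$.

Let $\psi$ be convex, and write $\mathcal E=\mathcal E(\psi)$ and $w^\pm=w^\pm(\psi)$. The slopes $s_j^\pm(i)$ and $s_j^\pm(i+1)$ are computed within one cell $T$. By (3) and (5), each differs from $\pm\partial_x\ell_T$ by at most $2\mathcal E/D$. Thus

$$|s_j^\pm(i)-s_j^\pm(0)|\le4H\mathcal E/D.$$

Summation by parts now yields

$$\begin{aligned}\psi(\pm(N+1)D,i)-\psi(0,i)&=\sum_{j=0}^Ns_j^\pm(i)\big(\xi_{j+1}^\pm(i)-\xi_j^\pm(i)\big)\\&=D\sum_{j=0}^Ns_j^\pm(0)-\sum_{j=1}^Nw_j^\pm g_j^\pm(i)+r^\pm(i),\end{aligned}$$

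where $|r^\pm(i)|\le6(N+1)H\mathcal E\le6H^2\mathcal E$.

Apply the second difference $\Delta^2h(i)=h(i+1)-2h(i)+h(i-1)$ for $1\le i\le2N$. We have $\Delta^2g_j^\pm(i)=A_{ij}^\pm$. By (5) for the outer cells, $|\Delta^2\psi(\pm(N+1)D,i)|\le2\mathcal E$. Consequently

$$|\Delta^2\psi(0,i)-(A^\pm w^\pm)_i|\le(24H^2+2)\mathcal E\le25H^2\mathcal E.$$

The term $\Delta^2\psi(0,i)$ is the same for both signs. So (2) gives

$$\|w^--\Pi w^-\|_\infty\le50H^3\mathcal E.\tag{6}$$

Define a linear map $R:C(Z)\to E$ by

$$R\psi=\Pi w^-(\psi)+50H^3\mathcal E(\psi)\,u.$$

It vanishes on affine functions, and $R\Psi_w=w$ for $w\in E$. For convex $\psi$ we have $R\psi\ge0$, by (6), $w^-\ge0$ and $u_j\ge1$. The bounds on $w^-$, $\mathcal E$ and $u$ give $\|R\psi\|_\infty\le CN^6\max_Z|\psi|$.

*Step 5: rescaling.* The map $S(x_1,x_2)=((N+1)D(2x_1-1),Hx_2)$ sends $[0,1]^2$ onto $Z$. By Step 2, $\Psi_w\circ S$ is $H^4\|w\|_\infty$-Lipschitz. Define $F$ by

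$$\beta^TF(x)=H^{-4}\Psi_{L\beta}\big(S(x_1,x_2)\big),\qquad\beta\in\mathbb R^m.$$

Since $L(B)\subseteq[0,1]^N$, we have $F\in\mathcal F_n(K,e)$.

For $\psi\in C(X)$, let $\widehat\psi(z)=H^4\psi(S^{-1}z,0,\dots,0)$ for $z\in Z$. Choose a linear right inverse $L':E\to\mathbb R^m$ of $L$, and put $\Gamma\psi=L'R\widehat\psi$. Then (i) and (ii) hold. Finally, $L(\beta-\Gamma\psi)=R(\Psi_{L\beta}-\widehat\psi)$, which gives (iii). □

### 3.3. The number of objectives

We can now remove the functions from the problem altogether.

**Definition 3.2.** Let $\sigma(N,\eta)=\sigma(K,e;N,\eta)$ be the least $M\ge1$ such that, for all $a_1,\dots,a_N\in[0,e]$, there are $\gamma_1,\dots,\gamma_M\in\mathbb R^m$ with the following properties:

(i) $\gamma_i^Ta_j\ge0$ for all $i,j$;

(ii) for every $\beta\in B$ there is $\gamma\in\operatorname{cone}\{\gamma_1,\dots,\gamma_M\}$ with $\max_j|(\beta-\gamma)^Ta_j|\le\eta$.

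Thus one looks for a cone with few generators that approximately contains $K^*$ and lies inside a given polyhedral relaxation of $K^*$. The generators need not belong to $K^*$. The number $\sigma$ is nondecreasing in $N$ and nonincreasing in $\eta$.

**Theorem 3.2.** *Let $K$ be a closed pointed convex cone, $e\in\operatorname{int}K$ and $n\ge2$. For all $N\ge1$ and $0<\varepsilon\le1/2$,*

$$\sigma\big(N,\ C_0N^{10}\varepsilon\big)\ \le\ M_n(\varepsilon)\ \le\ \sigma\Big(\big\lceil(16\sqrt n/\varepsilon)^{2n}\big\rceil,\ \frac{\varepsilon}{24\sqrt n}\Big).$$

*Proof.* Given $a_1,\dots,a_N$, take $F$ and $\Gamma$ from Theorem 3.1. If $\varphi$ is an $\varepsilon$-reduction of $F$, the vectors $\gamma_i=\Gamma\varphi_i$ satisfy Definition 3.2 with $\eta=C_0N^{10}\varepsilon$. This proves the first inequality.

For the second, let $F\in\mathcal F_n(K,e)$, $\delta=\varepsilon/(4\sqrt n)$ and $\eta=\varepsilon/(24\sqrt n)$. By Rademacher's theorem, $F$ is differentiable at all points of some translate of $\delta\mathbb Z^n$. Let $V$ be the part of this translate in $[-1,2]^n$. It has at most $(4/\delta)^n$ points. For $v,w\in V$ put

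$$T_v(x)=F(v)+F'(v)(x-v),\qquad a_{vw}=\frac{F(w)-T_v(w)}{6\sqrt n}.$$

Convexity and the Lipschitz bound give $0\le\beta^Ta_{vw}\le1$ for $\beta\in B$, so $a_{vw}\in[0,e]$. Choose $\gamma_1,\dots,\gamma_M$ for these vectors as in Definition 3.2, and set

$$\varphi_i(x)=\max_{v\in V}\gamma_i^TT_v(x).$$

These functions are convex. Since $\gamma_i^Ta_{vw}\ge0$, they satisfy $\varphi_i(w)=\gamma_i^TF(w)$ for $w\in V$.

Let $\beta\in B$, and let $\gamma=\sum_i\theta_i\gamma_i$ be as in Definition 3.2(ii). Then

$$|(\beta-\gamma)^T(F(w)-T_v(w))|\le\varepsilon/4\qquad(v,w\in V).\tag{7}$$

Fix $o\in V$ and put $\psi=\sum_i\theta_i\varphi_i+(\beta-\gamma)^TT_o$. By (7), $|\psi-\beta^TF|\le\varepsilon/4$ on $V$.

Each $x\in X$ lies in a grid cube of diameter $\varepsilon/4$ with vertices in $V$. Convexity of $\psi$ gives $\psi(x)\le\beta^TF(x)+\varepsilon/2$. If $v$ is a vertex of this cube, then also

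$$\psi(x)\ge\beta^TT_v(x)+(\beta-\gamma)^T(T_o-T_v)(x).$$

The first term is at least $\beta^TF(x)-\varepsilon/2$. The second is affine in $x$, and by (7) its absolute value is at most $\varepsilon/2$ on $V$, hence on $X$. Thus $\|\psi-\beta^TF\|_X\le\varepsilon$. □

**Remark 3.2.** Consider any family of pairs $(K,e)$. By Theorem 3.2, $M_n(\varepsilon)$ has a uniform polynomial bound in $m$ and $1/\varepsilon$ if and only if $\sigma(N,\eta)$ has one in $m$, $N$ and $1/\eta$. The same holds for bounds that do not involve $m$. In particular, a polynomial bound for two variables implies one for every fixed number of variables.

As $\varepsilon\to0$, the classical reduction by facets cannot be improved.

**Corollary 3.1.** *For $n\ge2$, $\sup_{\varepsilon>0}M_n(\varepsilon)$ is the number of extreme points of $B$. It therefore equals the number of facets of $K$ if $K$ is polyhedral, and is infinite otherwise.*

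*Proof.* The functions $\beta^TF$ with $\beta$ extreme in $B$ give the upper bound.

Conversely, suppose $M_n(\varepsilon)\le M$ for all $\varepsilon$. Then $\sigma(N,1/N)\le M$ for all $N$. Take a dense sequence $(a_j)$ in $[0,e]$ that starts with the vectors $(e\pm\rho e_i)/2$, $1\le i\le m$, for a small $\rho>0$. For $N\ge2m$, the generators in Definition 3.2 satisfy $\rho\|\gamma_i\|_\infty\le\gamma_i^Te$. Discard zero generators and normalize the others by $\gamma_i^Te=1$. Along a subsequence $N\to\infty$ they converge to at most $M$ points, which lie in $B$ by density. By Definition 3.2(ii), the convex hull of these points is $B$. □

## 4. Special cases

For a norm $\|\cdot\|$ on $\mathbb R^d$, its *norm cone* is $\{(t,z):\|z\|\le t\}$. We take $e=(1,0)$, so $B$ consists of the pairs $(1,b)$ with $b$ in the dual unit ball. The norm cone of $\|\cdot\|_p$ is the $p$-order cone $K_p^d$.

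### 4.1. The second-order cone

A polytope that approximates the Euclidean ball within a fixed factor needs exponentially many vertices. The situation changes if the polytope need only stay inside a given circumscribed polyhedron.

**Lemma 4.1.** *Let $u_1,\dots,u_N\in\mathbb R^d$ be unit vectors, $d\le N$, $P=\{y:u_j^Ty\le1\ \forall j\}$ and $0<\eta\le1/2$. There is a set $Y\subseteq P$ of at most $(2N/\eta)^C$ points whose convex hull contains the ball $\{b:|b|\le1-\eta\}$.*

*Proof.* By separation, it suffices that for each unit vector $v$ there is $y\in Y$ with $v^Ty\ge1-\eta$. We put all $u_j$ into $Y$. Let $d_j=|v-u_j|$ and $\alpha=\min_jd_j\le2$. Since $u_j^Tv=1-d_j^2/2$, this settles the case $\alpha^2\le2\eta$.

Let $\mathcal R$ be the set of integer powers of $2$ in $[\eta,1]$. It has at most $1/\eta$ elements. Put $t=\sqrt{2\log(4N)}$, let $g$ be a standard Gaussian vector, and let $\nu$ be the average of the distributions of

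$$u_j+\frac r{4t}\,g,\qquad1\le j\le N,\quad r\in\mathcal R.$$

This measure does not depend on $v$.

Suppose $\alpha^2>2\eta$. Then $\alpha>2\eta$, so there is $r\in\mathcal R$ with $r\le\alpha\le2r$. Put $s=r/(4t)$, $v'=(1+\alpha^2/8)v$ and

$$S=\{\xi:\ |\xi^Tv|\le\alpha^2/8,\ \ |\xi^T(u_j-v)|\le d_j^2/4\ \ \forall j\}.$$

For $y\in v'+S$ we have $v^Ty\ge1$ and

$$u_j^Ty\le1-\frac{d_j^2}2+\frac{\alpha^2}8+\frac{\alpha^2}8+\frac{d_j^2}4\le1.$$

Hence $v'+S\subseteq P\cap\{y:v^Ty\ge1\}$.

Since $d_j\ge r$, the vector $sg$ violates the inequality of $S$ with index $j$ with probability at most $\mathbb P(|g_1|>t)\le1/(2N)$. It satisfies the first inequality with probability

$$\mathbb P\big(|g_1|\le\alpha^2t/(2r)\big)\ge\mathbb P(|g_1|\le\alpha/2)\ge\alpha/5.$$

Theorem 2.1 gives $\mathbb P(sg\in S)\ge\alpha/10\ge\eta/10$.

Choose $j$ with $d_j=\alpha$. Then $|v'-u_j|\le5\alpha/4\le5r/2$, so $|v'-u_j|^2/(2s^2)\le50t^2=100\log(4N)$. By (1),

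$$\mathbb P(u_j+sg\in v'+S)\ge\frac{\eta}{10}(4N)^{-100}.$$

The pair $(j,r)$ has weight at least $\eta/N$ in $\nu$. Therefore

$$\nu\big(P\cap\{y:v^Ty\ge1\}\big)\ge\kappa:=\frac{\eta^2}{10N}(4N)^{-100}.$$

We apply Theorem 2.2 to $\nu$ conditioned on $P$ and add the resulting points to $Y$. They meet all these half-spaces, and there are at most $C(N/\kappa)\log(2/\kappa)$ of them. □

**Theorem 4.1.** *For $K=K_2^d$, $d\ge2$, $n\ge2$ and $0<\varepsilon\le1/2$,*

$$c\,\varepsilon^{-1/12}\le M_n(\varepsilon)\le(n/\varepsilon)^{Cn},$$

*with absolute constants $c$ and $C$.*

*Proof.* Let $a_j=(t_j,z_j)\in[0,e]$ for $1\le j\le N$, so that $|z_j|\le t_j\le1$. If all $z_j$ vanish, the single generator $(1,0)$ satisfies Definition 3.2. Otherwise apply Lemma 4.1 in the span $U$ of the $z_j$, to the vectors $u_j=-z_j/|z_j|$ with $z_j\ne0$.

The generators $(1,y)$, $y\in Y$, satisfy $t_j+y^Tz_j\ge0$. Given $\beta=(1,b)\in B$, let $b'$ be the orthogonal projection of $b$ onto $U$. Then $\gamma=(1,(1-\eta)b')$ is a convex combination of the generators, and

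$$|(\beta-\gamma)^Ta_j|=\eta|z_j^Tb'|\le\eta.$$

Thus $\sigma(N,\eta)\le(2N/\eta)^C$, and Theorem 3.2 gives the upper bound.

For the lower bound, let $N\ge4$ be even and $\eta=N^{-2}$. Let $u_1,\dots,u_N$ be equally spaced on the unit circle of a coordinate plane, and put $a_j=(1,-u_j)/2$. In Definition 3.2 we may project the second component of each generator onto this plane. After discarding zero vectors and scaling, the generators are $(1,y_i)$ with $y_i$ in the circumscribed regular $N$-gon. Hence $|y_i|^2\le1+\tan^2(\pi/N)\le1+16/N^2$.

Note that $e$ is a sum of two of the $a_j$. So approximating $\beta=(1,u_j)$ gives weights $\theta_i\ge0$ with

$$\sum_i\theta_i\ge1-2\eta,\qquad\sum_i\theta_i(1-u_j^Ty_i)\le2\eta.$$

Some $y_i$ therefore satisfies $u_j^Ty_i\ge1-4\eta$, which implies $|y_i-u_j|<5/N$. Two of the points $u_j$ at cyclic distance $l$ are at least $4l/N$ apart, so each $y_i$ serves at most five indices $j$. Thus $\sigma(N,N^{-2})\ge N/5$. By Theorem 3.2, $M_n(\varepsilon)\ge N/5$ whenever $C_0N^{12}\varepsilon\le1$. Together with $M_n\ge1$, this proves the claim. □

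### 4.2. Other norm cones

Here the lower bound holds for a wider class of reductions. A *matrix $\varepsilon$-reduction of size $M$* of $F$ is a continuous $\mathbb S^M_+$-convex map $G:X\to\mathbb S^M$ such that, for every $\beta\in B$, there are $\Theta\succeq0$ and an affine $\ell$ with

$$\|\beta^TF-\operatorname{tr}(\Theta G)-\ell\|_X\le\varepsilon.$$

The reductions of Definition 3.1 correspond to diagonal $G$. The random vectors in the next proof are the usual tests from the theory of type and cotype [13].

**Theorem 4.2.** *Let $n\ge2$, $1\le p<\infty$, $p\ne2$, and put*

$$\alpha(p)=\frac2p-1\quad(p<2),\qquad\alpha(p)=\frac{p-2}{p^2}\quad(p>2).$$

*Let $q$ be a power of $2$, and let $K$ be the norm cone of a norm on $\mathbb R^d$. Suppose that some linear map $T:\mathbb R^q\to\mathbb R^d$ satisfies $\frac12\|x\|_p\le\|Tx\|\le\|x\|_p$ for all $x$. Then there is $F\in\mathcal F_n(K,e)$ such that every matrix $\varepsilon$-reduction of $F$ with $\varepsilon\le cq^{-11}$ has size*

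$$M\ge\frac1{44}\exp\big(q^{\alpha(p)}/100\big).$$

*Proof.* Let $h_1,\dots,h_q$ be the rows of a Hadamard matrix of order $q$. Let $z$ run through the $4q$ vectors $\pm e_i$ and $\pm q^{-1/p}h_l$, and put $a_z=(1,Tz)/2\in[0,e]$. Take $F$ and $\Gamma$ from Theorem 3.1. Choose $c$ so that $C_0(4q)^{10}\varepsilon\le\eta:=1/(8q)$.

Let $G$ be a matrix $\varepsilon$-reduction of $F$. Define a linear map $Y:\mathbb R^{1+d}\to\mathbb S^M$ by

$$\operatorname{tr}(\Theta Y(a))=a^T\Gamma\big(\operatorname{tr}(\Theta G)\big),\qquad\Theta\in\mathbb S^M.$$

By Theorem 3.1(ii), $Y(a_z)\succeq0$. With $Y_0=Y(e)$ and $Y_i=Y(0,Te_i)$, this means

$$-Y_0\preceq\sum_iz_iY_i\preceq Y_0$$

for all our vectors $z$. In particular, each $Y_i$ vanishes on $\ker Y_0$. So $Y_i=Y_0^{1/2}Z_iY_0^{1/2}$, with symmetric matrices $Z_i$ that vanish on $\ker Y_0$. Writing $Z(x)=\sum_ix_iZ_i$, we obtain $\|Z_i\|_{\rm op}\le1$ and $\|Z(h_l)\|_{\rm op}\le q^{1/p}$. Orthogonality gives $\sum_iZ_i^2=\frac1q\sum_lZ(h_l)^2$, and hence

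$$\omega:=\Big\|\sum_iZ_i^2\Big\|_{\rm op}\le\min\{q,\,q^{2/p}\}.\tag{8}$$

Let $x\in\{-1,0,1\}^q$ be nonzero. Choose $\beta=(1,b)\in B$ with $b^TTx=\|Tx\|$, and let $\Theta\succeq0$ be the matrix that the reduction provides for $\beta$. Since $e=a_{e_i}+a_{-e_i}$ and $(0,Te_i)=a_{e_i}-a_{-e_i}$, Theorem 3.1(i) and (iii) give

$$\operatorname{tr}(\Theta Y_0)\le1+2\eta,\qquad|b^TTe_i-\operatorname{tr}(\Theta Y_i)|\le2\eta.$$

It follows that

$$\tfrac12\|x\|_p\le\operatorname{tr}\big(Y_0^{1/2}\Theta Y_0^{1/2}Z(x)\big)+2\eta q\le\tfrac54\|Z(x)\|_{\rm op}+\tfrac14 .$$

As $\|x\|_p\ge1$, we conclude that

$$\|Z(x)\|_{\rm op}\ge\|x\|_p/5.\tag{9}$$

Now let the $x_i$ be independent, equal to $1$ and to $-1$ with probability $\delta/2$ each, and zero otherwise. For $0<\lambda\le1$,

$$\log\mathbb E\exp(\pm\lambda x_iZ_i)=\log\big(I+\delta(\cosh(\lambda Z_i)-I)\big)\preceq\delta\lambda^2Z_i^2.$$

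Theorem 2.3, applied with both signs, yields

$$\mathbb P\big(\|Z(x)\|_{\rm op}\ge s\big)\le2M\exp(\delta\lambda^2\omega-\lambda s).\tag{10}$$

For $p<2$, take $\delta=1$, $s=q^{1/p}/5$ and $\lambda=s/(2q)$. By (9), the probability in (10) is $1$. With (8) we get $1\le2M\exp(-q^{2/p-1}/100)$.

For $p>2$, take $\delta=q^{-2/p}$ and $\lambda=1$. The number of nonzero coordinates of $x$ has mean $\mu=q^{1-2/p}\ge1$ and second moment at most $2\mu^2$. By the Paley–Zygmund inequality, it exceeds $\mu/2$ with probability at least $1/8$. In that event, (9) gives $\|Z(x)\|_{\rm op}\ge s:=\mu^{1/p}/10$. Since $\delta\omega\le1$ by (8), we obtain $1/8\le2M\exp(1-s)$. Finally, $\mu^{1/p}=q^{\alpha(p)}$ and $16\exp(1)<44$. □

**Corollary 4.1.** *Fix $n\ge2$ and $1\le p\le\infty$, and consider $M_n(K_p^d,e;\varepsilon)$ for $d\ge2$ and $0<\varepsilon\le1/2$.*

*(a) It is bounded by a polynomial in $1/\varepsilon$ independent of $d$ if and only if $p=2$.*

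*(b) It is bounded by a polynomial in $d$ and $1/\varepsilon$ if and only if $p\in\{2,\infty\}$.*

*Proof.* The case $p=2$ is Theorem 4.1. For finite $p\ne2$, apply Theorem 4.2 with the largest power of two $q\le d$ and the coordinate embedding. The cone $K_\infty^d$ has $2d$ facets, so it satisfies the bound in (b). It does not satisfy the bound in (a), by Theorem 4.2, because $x\mapsto(s^Tx)_{s\in\{-1,1\}^q}$ embeds $\ell_1^q$ isometrically into $\ell_\infty^{2^q}$. □

**Remark 4.1.** The cone $K_1^d$ is the projection of a polyhedron given by $2d+1$ inequalities, yet it needs exponentially many objectives at inverse polynomial accuracy. So a short description with auxiliary variables does not yield a short list of objectives.

**Remark 4.2.** By the Maurey–Pisier theorem [13], an infinite-dimensional Banach space contains almost isometric copies of all $\ell_p^q$ when $p$ is the supremum of its types or the infimum of its cotypes. Hence, if the norm cones of its finite-dimensional subspaces admit a common bound on $M_2(\varepsilon)$ that is polynomial in $1/\varepsilon$, both indices equal $2$.

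### 4.3. The semidefinite cone

Let $K=\mathbb S^r_+$ and $e=I$. Then $B$ is the set of positive semidefinite matrices of trace one.

**Theorem 4.3.** *For $r\ge2$, $n\ge2$ and $0<\varepsilon\le cr^{-12}$,*

$$2^{r-1}\le M_n(\varepsilon)\le(1+4\sqrt n/\varepsilon)^r.$$

*Proof.* For the upper bound, take the functions $u^TFu$, where $u$ runs through an $\varepsilon/(2\sqrt n)$-net of the unit sphere with at most $(1+4\sqrt n/\varepsilon)^r$ points. On $X$ we have $\|F(x)-F(0)\|_{\rm op}\le\sqrt n$. So for each unit vector $v$, the function $v^TFv$ is within $\varepsilon$ of some $u^TFu$ plus a constant. Every $\beta\in B$ is a convex combination of matrices $vv^T$, which proves the bound.

For the lower bound, let $\eta=1/(2r^2)$ and consider the $3r-2$ matrices

$$E_i=e_ie_i^T\quad(1\le i\le r),\qquad a_i^\pm=\tfrac12(e_1\pm e_i)(e_1\pm e_i)^T\quad(2\le i\le r).$$

They lie in $[0,I]$. Let $\gamma_1,\dots,\gamma_M$ satisfy Definition 3.2 for them. For signs $s=(s_2,\dots,s_r)$ put

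$$v_s=e_1-\sum_{i\ge2}s_ie_i,\qquad\beta_s=\frac1r v_sv_s^T,\qquad\Lambda_s=E_1-2\sum_{i\ge2}a_i^{s_i}.$$

Then $\beta_s\in B$ and $\langle\beta_s,\Lambda_s\rangle=1/r>(2r-1)\eta$. Hence some generator $\gamma_l$ satisfies $\langle\gamma_l,\Lambda_s\rangle>0$. Since $\gamma_l$ is nonnegative on all our matrices,

$$\langle\gamma_l,a_i^{s_i}\rangle<\tfrac12\langle\gamma_l,E_1\rangle\qquad(2\le i\le r).$$

As $a_i^++a_i^-=E_1+E_i$, this inequality cannot hold for both signs. So $\gamma_l$ determines $s$, and $\sigma(3r-2,\eta)\ge2^{r-1}$. Theorem 3.2 completes the proof. □

## 5. Conclusions

We studied how many ordinary convex objectives are needed to reproduce, on a cube, the linear scalarizations of Lipschitz cone-convex criteria, and with them the conjugates that appear in the dual of a composed vector problem. For a fixed number $n\ge2$ of variables and a closed pointed cone with nonempty interior, this number is determined, up to polynomial changes of the parameters, by a finite problem about the cone. Second-order cones need polynomially many objectives in $1/\varepsilon$, independently of their dimension, and they are the only $p$-order cones with this property. Semidefinite cones and $p$-order cones with $p\ne2,\infty$ need a number exponential in a power of the dimension at inverse polynomial accuracy. By Proposition 3.1, the same distinctions hold, with other exponents, when only the compromise solutions have to be reproduced.
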